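\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{The Exponential Cost of Constraint Qualification in\\ Constant-Matrix Feasible-Set Reshaping, and How to Avoid It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feasible-set reshaping replaces the state-dependent constraints of an optimization-based controller by linear constraints with a constant matrix, aiming at the linear independence constraint qualification (LICQ) and at Lipschitz continuity. We show that these two aims have very different costs. We consider $m$ normalized convex quadratic constraints on $n$ inputs, with a known feasible input. The reshaped set must keep every input in the unit ball that has margin $\eps$. Auxiliary variables are allowed, and the right-hand side must be continuous. Under these conditions, LICQ at the minimizers can require $\exp(\Omega(\min\{n,1/\eps\}))$ rows, already for two strictly feasible constraints. Without LICQ, $O(m^2n^4\log(n/\eps))$ rows always suffice for a controller with Lipschitz constant $O(n/\eps)$ in the $\ell_1$ norm of the coefficients, and the order $1/\eps$ is optimal. For affine constraints, LICQ is recovered by letting the auxiliary variables enter the cost. This gives a constant-matrix quadratic program with $O(mn\log(mn/\eps))$ rows that satisfies LICQ at every feasible point and yields a safe Lipschitz controller.
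\end{abstract}

\section{Introduction}

An optimization-based controller selects, at each state, the admissible input closest to a primary one. Quadratic programs (QPs) built from control barrier functions are the standard example \cite{Ames}. Robustness analysis needs the selected input to be Lipschitz in the state. The classical sufficient condition is the linear independence constraint qualification (LICQ) \cite{Hager}. Without it, Lipschitz continuity can fail even under strict feasibility \cite{Robinson,Mestres}, and a failure of LICQ in a parametric problem can persist under perturbation \cite{Jiang}.

Feasible-set reshaping \cite{Wu23} responds by shrinking the feasible set to a polyhedron whose constraint matrix is constant, so that the state enters only the right-hand side. Wu, Liu, Hong, Jiang and Chai \cite{Wu25} extended the technique to convex quadratic constraints. They obtain LICQ at the feasible points where the number of active constraints does not exceed the number of inputs, and Lipschitz continuity of the controller with respect to the right-hand side. Other approaches replace the feasible set by an inscribed ball \cite{Agrawal}, or give smooth formulas for structured, strictly feasible constraints \cite{Ong}.

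Two questions remain. The first is whether a constant matrix of moderate size can secure LICQ without a restriction on the number of active constraints. The second is whether it can combine small conservatism with a moderate Lipschitz constant. The analysis in \cite{Wu25} does not relate these quantities, and the Lipschitz constant of a given parametric QP is hard to compute \cite{Li}.

This paper answers both questions, allowing any number of auxiliary variables. Let $n$ be the number of inputs and $m$ the number of constraints. After normalization, we require that every input in the unit ball with constraint margin $\eps$ be kept, and we assume as in \cite{Wu25} that one feasible input is known.
\begin{itemize}
\item \textbf{Lipschitz continuity has polynomial cost} (Theorem~\ref{thm:poly}). One matrix with $O(m^2n^4\log(n/\eps))$ rows reshapes every system of convex quadratic constraints. The controller is $O(n/\eps)$-Lipschitz in the $\ell_1$ norm of the coefficients. No constraint qualification is assumed.
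\item \textbf{LICQ has exponential cost} (Theorem~\ref{thm:licq}). For a family of two quadratic constraints, every reshaping with a continuous right-hand side and LICQ at its minimizers has $\exp(\Omega(\min\{n,1/\eps\}))$ rows. Similar bounds hold for one barrier constraint with an input bound, and for affine constraints.
\item \textbf{The obstruction disappears if the cost may be changed} (Theorem~\ref{thm:soft}). For affine constraints we give a constant-matrix QP with $O(mn\log(mn/\eps))$ rows that satisfies LICQ at every feasible point. The resulting controller is safe, and its Lipschitz constant is $O(\sqrt{\log(2m)}/\eps)$ in the largest change of a single constraint.
\end{itemize}
For $m=2$ and $\eps=1/n$, the first two results give $O(n^4\log n)$ rows without LICQ against $2^{\Omega(n)}$ rows with it.

Several ingredients are classical. The polyhedral model of a square is a variant of the construction of Ben-Tal and Nemirovski \cite{BTN}, realized as a deformed cube \cite{AZ}. Products with binary coefficients are linearized as in \cite{Glover}, and the interpolation uses the triangulation of \cite{Kuhn}. The linearity in Proposition~\ref{prop:linear} is a form of McMullen's theory of type cones \cite{McMullen}. The rank estimate adapts the trace-norm method of communication complexity \cite{Razborov,Sherstov} to spherical harmonics, which have also been used to bound approximations by Minkowski sums \cite{BLM}. The penalty in Section~\ref{sec:soft} imitates exponential smoothing \cite{Nesterov}, and the Borsuk--Ulam argument follows \cite{DHM}.

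\medskip\noindent\textbf{Preliminaries and Notations.}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for entrywise norms. The closed unit ball and the unit sphere of $\R^n$ are $\B$ and $\Sp$. The symbol $(v;w)$ denotes a stacked vector, and $s_+=\max\{s,0\}$. The support function of a set $K$ is $h(K,y)=\sup_{v\in K}y^Tv$. Sums of sets are Minkowski sums. All implied constants are absolute, and $0<\eps\le1/200$ throughout.

\section{Problem Formulation}

Consider a plant $\dot x=f(x,u)$ whose input $u\in\R^n$ is subject to $m$ convex quadratic constraints with state-dependent coefficients. Let $u_c$ be the primary control input.

\begin{assumption}\label{ass}
A feasible input $u_s(x)$ is known. For some $R>0$, in the variable $v=(u-u_s(x))/R$ and after division by positive constants, the constraints read
\[
g_i(z,v)=\tfrac12v^TP_iv+q_i^Tv+r_i\le0,\qquad i=1,\ldots,m,
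\]
with $0\preceq P_i\preceq I$, $|q_i|\le1$ and $-1\le r_i\le0$.
\end{assumption}

Here $z=z(x)\in\R^D$ lists the upper triangular entries of the $P_i$ and the entries of the $q_i$ and $r_i$. Let $\Z$ be the convex set of all such data, and put $v_c=(u_c-u_s(x))/R$. If the original coefficients and $u_s$ are bounded and Lipschitz, the normalization can be arranged and $z(x)$ is Lipschitz. It therefore suffices to study dependence on $(z,v_c)$.

The feasible set, and its part with margin $\sigma\ge0$, are
\[
\U(z)=\{v\in\R^n:\max_ig_i(z,v)\le0\},\qquad
\U_\sigma(z)=\{v\in\B:\max_ig_i(z,v)\le-\sigma\}.
\]
Note that $0\in\U(z)$, while $\U_\eps(z)$ may be empty.

\begin{definition}
An \emph{$\eps$-reshaping} on $\F\subseteq\Z$ consists of a constant matrix $A_L$ with $n_l$ rows and a continuous map $b_L:\F\to\R^{n_l}$ such that
\[
\U_L(z)=\{v\in\R^n:A_L(v;w)\le b_L(z)\text{ for some }w\}
\]
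satisfies $\{0\}\cup\U_\eps(z)\subseteq\U_L(z)\subseteq\U(z)$ for all $z\in\F$. Some rows may be designated as equalities. The controller $\rho_L(z,v_c)$ is the unique $v$-component of the minimizers of
\begin{equation}\label{eq:qp}
\min_{v,w}\ \tfrac12|v-v_c|^2\quad\text{subject to}\quad A_L(v;w)\le b_L(z).
\end{equation}
The reshaping \emph{satisfies LICQ} if, for all $z\in\F$ and $v_c\in\R^n$, the active rows of $A_L$ are linearly independent at some minimizer of \eqref{eq:qp}.
\end{definition}

\begin{remark}
The controller in \cite{Wu25} has the form \eqref{eq:qp} without auxiliary variables $w$. Our notion of LICQ asks less than LICQ at every feasible point. Unlike the property proved in \cite{Wu25}, it makes no exception for points with many active constraints.
\end{remark}

\begin{example}\label{ex}
Let $\dot x=u$ with $|u|\le1$, and let the open unit ball be an obstacle. The barrier constraint is $-x^Tu/|x|\le|x|-1$, and $u_s=0$ is feasible outside the obstacle. On its surface the feasible set is the half-ball $\{u\in\B:-x^Tu\le0\}$.
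\end{example}

\section{A Reshaping of Polynomial Size}\label{sec:poly}

The construction has two ideas. First, one constant matrix can describe the feasible sets for all data on a grid, with the binary digits of the data in the right-hand side. Second, we interpolate between several copies of this system, so that the digits of a copy change only while that copy is scaled to zero.

\subsection{A Polyhedral Model of the Square}

Let $\nu\ge2$ be an integer and $\delta=2^{-\nu}$. With the convention $\omega_{\nu+1}=0$, define
\begin{gather*}
\mathcal C=\{(\omega_0,\ldots,\omega_\nu):\pm\omega_l\le\omega_{l+1}+2^{-l},\ l=0,\ldots,\nu\},\\
\ell(\omega)=\sum_{l=0}^\nu\big(2^{1-l}\omega_{l+1}+4^{-l}\big),\qquad
\chi(\xi)=\min\{\ell(\omega):\omega\in\mathcal C,\ \omega_0=\xi\}.
\end{gather*}

\begin{proposition}\label{prop:square}
The following properties hold.
\begin{itemize}
\item \textbf{Independence:} At each point of $\mathcal C$ the active gradients are linearly independent. Their span contains the gradient of $\omega_0$ only if $\omega_0$ is an odd multiple of $\delta$.
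\item \textbf{Approximation:} The domain of $\chi$ is $[-2+\delta,2-\delta]$. On this interval,
\[
\chi(\xi)=\xi^2+\delta^2-\min_{k\text{ even}}(\xi-k\delta)^2\in[\xi^2,\xi^2+\delta^2].
\]
\end{itemize}
\end{proposition}

The proof is given in Appendix~\ref{app:square}.

\subsection{One Matrix for All Data on a Grid}

For the rest of this section, $\delta$ is the power of two in $(\eps/(32n),\eps/(16n)]$. Let $\mathcal G$ be the set of $\hat z\in\delta\mathbb Z^D$ such that $\|\hat z-z\|_\infty<\delta$ for some $z\in\Z$.

\begin{proposition}\label{prop:grid}
There are a matrix $A_0$ with $O(mn^2\nu)$ rows and vectors $b_0(\hat z)$, $\hat z\in\mathcal G$, such that the sets $K(\hat z)=\{v:A_0(v;w)\le b_0(\hat z)\text{ for some }w\}$ have the following properties.
\begin{itemize}
\item \textbf{Inclusions:} If $z\in\Z$ and $\|\hat z-z\|_\infty<\delta$, then $\{0\}\cup\U_\eps(z)\subseteq K(\hat z)\subseteq\U(z)\cap\sqrt2\,\B$.
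\item \textbf{Scaling:} For every $\phi\ge0$, the right-hand side $\phi\,b_0(\hat z)$ gives the set $\phi K(\hat z)$.
\end{itemize}
\end{proposition}

The proof is given in Appendix~\ref{app:grid}.

\subsection{Interpolation between Grid Points}

Let $s$ be uniform on $[0,1)$ and let $\mathbf 1$ be the vector of ones. Rounding down entrywise, define the weights
\[
\phi_{\hat z}(z)=\Pr\big[\,\delta\lfloor z/\delta+s\mathbf 1\rfloor=\hat z\,\big].
\]
Give $\hat z$ the color $\mathbf 1^T\hat z/\delta$ modulo $D+1$. The reshaped system has one block for each color:
\begin{equation}\label{eq:blocks}
v=\sum_{j=0}^Dv^j,\qquad
A_0(v^j;w^j)\le\sum_{\hat z\text{ of color }j}\phi_{\hat z}(z)\,b_0(\hat z),\quad j=0,\ldots,D.
\end{equation}

\begin{theorem}\label{thm:poly}
Under Assumption~\ref{ass}, system \eqref{eq:blocks} is an $\eps$-reshaping on all of $\Z$ with the following properties.
\begin{itemize}
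\item \textbf{Size:} It has $O(m^2n^4\log(n/\eps))$ rows. For affine constraints, $O(m^2n^2\log(n/\eps))$ rows suffice.
\item \textbf{Lipschitz continuity:} For all $z,z'\in\Z$ and $v_c,v_c'\in\R^n$,
\[
|\rho_L(z,v_c)-\rho_L(z',v_c')|\le|v_c-v_c'|+\frac{100\,n}{\eps}\,\|z-z'\|_1.
\]
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:poly}. At most $D+1$ weights are positive at any $z$, and they are found by sorting the fractional parts of $z/\delta$. The grid is never enumerated.

\section{The Cost of LICQ}\label{sec:licq}

System \eqref{eq:blocks} violates LICQ. We now show that this is unavoidable at polynomial size.

\subsection{LICQ Forces Linearity}

\begin{proposition}\label{prop:linear}
Consider an $\eps$-reshaping that satisfies LICQ on a connected set $\F$, and suppose that $\U(z)$ is bounded for each $z\in\F$. Then there is a map $\lambda:\Sp\to\R^{n_l}$, independent of $z$, such that
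\[
h(\U_L(z),y)=\lambda(y)^Tb_L(z)\qquad\text{for all }y\in\Sp,\ z\in\F.
\]
\end{proposition}

The proof is given in Appendix~\ref{app:linear}. Thus all reshaped sets have support functions in one linear space of dimension at most $n_l$, however many auxiliary variables are used.

\subsection{Linearity Forces Exponential Size}

Let $E_d(\kappa)$ be the least uniform error on $[-\frac14,\frac14]$ with which a function $\kappa$ can be approximated by a polynomial of degree at most $d$.

\begin{proposition}\label{prop:rank}
Let $n\ge3$ and let $H:\Sp\times\Sp\to[-1,1]$ be continuous. Suppose that the functions $H(\cdot,a)$ span a space of dimension at most $N$, and that $|H(y,a)-\kappa(y^Ta)|\le\alpha$ for all $y,a$. Then
\[
E_d(\kappa)\le\alpha+4\sqrt N\exp(-0.08\,d),\qquad d=1,\ldots,n.
\]
\end{proposition}

The proof is given in Appendix~\ref{app:rank}. A flat face of a convex set produces a singularity of its support function, which polynomials approximate poorly. This leads to the main lower bound.

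\begin{theorem}\label{thm:licq}
There is an absolute constant $c>0$ with the following property. Let $n\ge3$. Every $\eps$-reshaping that satisfies LICQ on one of the following families obeys the corresponding bound.
\begin{itemize}
\item \textbf{Two quadratic constraints:} For $\frac12(a^Tv)^2\le\frac18$ and $\frac12v^T(I-aa^T)v\le\frac18$, with $a\in\Sp$,
\[
n_l\ge\exp\big(c\min\{n,\,1/\eps\}\big).
\]
\item \textbf{One half-space and an input bound:} For $a^Tv\le0$ and $\frac12|v|^2\le\frac12$, with $a\in\Sp$,
\[
n_l\ge\exp\big(c\min\{n,\,1/\sqrt\eps\}\big).
\]
\item \textbf{Affine constraints:} For $\pm o_1^Tv\le\frac12$ and $\pm o_j^Tv\le1/(2\sqrt n)$, $j=2,\ldots,n$, with $[o_1,\ldots,o_n]\in SO(n)$,
\[
n_l\ge\exp\big(c\min\{n,\,1/(\eps\sqrt n)\}\big).
\]
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:licq}.

\begin{example}
The second family is the feasible set of Example~\ref{ex} on the surface of the obstacle. The bound therefore applies even to a reshaping designed for that one plant. For $\eps=n^{-2}$ and large $n$, LICQ requires $2^{\Omega(n)}$ rows, whereas Theorem~\ref{thm:poly} uses $O(n^4\log n)$. The original constraints are strictly feasible and satisfy LICQ. The cost comes from combining LICQ with a constant matrix.
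\end{example}

\subsection{Limits That Do Not Depend on LICQ}

The next result shows that Theorem~\ref{thm:poly} needs its auxiliary variables and its factor $1/\eps$.

\begin{proposition}\label{prop:limits}
Let $n\ge2$, and consider an $\eps$-reshaping on the family of single constraints $q^Tv\le\frac12$, $q\in\Sp$.
\begin{itemize}
\item \textbf{Auxiliary variables:} If there are no auxiliary variables, then $n_l\ge(5\eps)^{1-n}$.
\item \textbf{Lipschitz constant:} Suppose $|\rho_L(q,v_c)-\rho_L(q',v_c)|\le L|q-q'|$ for all $v_c\in\B$ and all $q,q'$ on some great circle. Then $L>1/(55\eps)$.
\end{itemize}
\end{proposition}

The proof is given in Appendix~\ref{app:limits}.

\section{Recovering LICQ through the Cost Function}\label{sec:soft}

In \eqref{eq:qp} the auxiliary variables are free of charge. We now charge for them. The feasible set of the resulting QP no longer projects into $\U(z)$, but its minimizer still provides a safe input.

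This section treats affine constraints, $P_i=0$, and primary inputs $v_c\in\B$. For $\sigma\ge0$, let $\mathcal A_\sigma$ be the set of affine data with $\U_\sigma(z)\ne\emptyset$. The set $\mathcal A_0$ contains all affine data. We measure distance by
\[
d_\infty(z,z')=\max_i\big(|q_i-q_i'|+|r_i-r_i'|\big).
\]
Fix $\sigma$ and set
\[
\eta=\eps/8,\qquad\bar\sigma=\max\{\eps,\sigma\},\qquad\Gamma=2\eps/\bar\sigma,\qquad J=\lceil\log_2(2m)\rceil.
\]
Let $\delta=2^{-\nu}$ now be the largest power of two not exceeding $\eta^2/(5\sqrt n)$. Define
\begin{align*}
\Pi(\xi,w)&=\max\big\{\chi(\xi)+\tfrac14\delta^2w,\ \ \chi(\xi+\delta)-2\delta\xi-\delta^2-\tfrac14\delta^2w\big\},\\
\psi(s)&=J\sum_{l=0}^{J-1}2^{l-J}\big(|s|-l/J\big)_+^2.
\end{align*}
The function $\Pi$ approximates $\xi^2$, and the variable $w$ shifts its breakpoints. This prevents the breakpoints from dragging the minimizer along as the data change.

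With variables $v,e_i\in\R^n$ and $w_{ij},s_i,t,\tau\in\R$, and the abbreviation $\xi_i=q_i+\eta v+\delta e_i$, consider
\begin{equation}\label{eq:soft}
\begin{aligned}
\min\quad&\tfrac12|v-v_c|^2+\tfrac12\sum_i|e_i|^2+\Gamma\Big(\tfrac12t^2+\tau+\sum_i\psi(s_i)+\frac{\delta^2}{8\eta^2}\sum_{i,j}\psi(w_{ij})\Big)\\
\text{s.t.}\quad&\frac1{2\eta}\sum_{j=1}^n\Pi(\xi_{ij},w_{ij})-\eta(s_i+t+\tau)\le\frac{|q_i|^2}{2\eta}-r_i-4\eta,\quad i=1,\ldots,m,\\
&\tau\ge0.
\end{aligned}
\end{equation}
The optimal pair $(v,t)$ is unique. The controller is
\[
\rho(z,v_c)=\min\{1,\,2-2t\}\,v.
\]

\begin{theorem}\label{thm:soft}
Under Assumption~\ref{ass}, the following properties hold for $z,z'\in\mathcal A_\sigma$ and $v_c,v_c'\in\B$.
\begin{itemize}
\item \textbf{Constant matrices:} Problem \eqref{eq:soft} is equivalent to a convex QP with $O(mn\log(mn/\eps))$ variables and rows. Its Hessian and constraint matrix are constant, and $z$ enters only the right-hand side.
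\item \textbf{LICQ:} That QP is feasible and satisfies LICQ at every feasible point.
\item \textbf{Safety and conservatism:} $\rho(z,v_c)\in\U(z)$, and $|\rho(z,v_c)-v_c|\le|\bar v-v_c|$ for every $\bar v\in\U_\eps(z)$.
\item \textbf{Lipschitz continuity:} For an absolute constant $C$,
\[
|\rho(z,v_c)-\rho(z',v_c')|\le10|v_c-v_c'|+C\sqrt{\frac{\log(2m)}{\eps\max\{\eps,\sigma\}}}\;d_\infty(z,z').
\]
\item \textbf{Nearly optimal size:} Suppose $n\ge2$, $\sigma\le\frac12$, and $m$ is at most the kissing number of $\R^n$. Any controller on $\mathcal A_\sigma$ that has the safety and conservatism properties above, and depends on $z$ only through a continuous vector in $\R^{n_l}$, has $n_l\ge m(n-1)$.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:soft}.

\begin{remark}
The kissing number is the largest number of unit vectors with pairwise inner products at most $\frac12$, and it grows exponentially with $n$. If $\sigma\ge\eps$, the proof shows that $\rho=v$, so no rescaling is needed. For the family in Proposition~\ref{prop:limits}, Theorem~\ref{thm:soft} gives the Lipschitz constant $O(\eps^{-1/2})$, which is out of reach of every QP of the form \eqref{eq:qp}.
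\end{remark}

\section{Conclusion}

For constant-matrix reshapings with a continuous right-hand side and small conservatism, LICQ can require exponentially many rows. A Lipschitz controller of optimal order in $\eps$ needs only polynomially many. For affine constraints, penalizing the auxiliary variables gives LICQ everywhere at nearly linear size. The constants have not been tuned for implementation. It remains open whether Theorem~\ref{thm:soft} extends to quadratic constraints with the same Lipschitz bound, and how far the size in Theorem~\ref{thm:poly} can be reduced.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:square}}\label{app:square}

\textbf{Independence.} Backward induction gives $|\omega_{l+1}|\le2^{-l}-\delta$ on $\mathcal C$. Hence $\omega_{l+1}+2^{-l}>0$, and at most one of the two inequalities at level $l$ is active. The gradient at level $l$ has nonzero entries exactly in positions $l$ and $l+1$, or only in position $\nu$ if $l=\nu$. The active gradients are thus in echelon form and independent.

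Suppose a combination of them equals the gradient of $\omega_0$. It must use level $0$. If it uses level $l<\nu$, it must use level $l+1$ to cancel position $l+1$. So all levels are active, and the point is a vertex. The vertices are obtained by choosing the signs in $\omega_l=\pm(\omega_{l+1}+2^{-l})$. Their first coordinates are exactly the odd multiples of $\delta$ in $(-2,2)$.

\textbf{Approximation.} At a vertex, $\omega_l^2-\omega_{l+1}^2=2^{1-l}\omega_{l+1}+4^{-l}$, so $\ell(\omega)=\omega_0^2$. The image of $\mathcal C$ under $(\omega_0,\ell)$ is the convex hull of these points of the parabola. Therefore $\chi$ is the piecewise affine interpolant of $\xi^2$ at the odd multiples of $\delta$. The chord between $(k-1)\delta$ and $(k+1)\delta$ is $\xi^2+\delta^2-(\xi-k\delta)^2$, which gives the formula. \qed

\subsection{Proof of Proposition \ref{prop:grid}}\label{app:grid}

\textbf{The sets.} Write $\hat z=(\hat P_i,\hat q_i,\hat r_i)_i$, and let $z\in\Z$ satisfy $\|\hat z-z\|_\infty<\delta$. Since $|\hat P_i-P_i|\le n\delta$, the matrix $\hat P_i+n\delta I$ has a positive semidefinite square root $F_i$. Round its entries down to multiples of $\delta$ to obtain $\hat F_i$. Then $|\hat F_i-F_i|\le n\delta$, and both matrices have norm at most $1.1$. Put
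\[
\hat g_i(v)=\tfrac12\sum_j\chi\big([\hat F_iv]_j\big)+\hat q_i^Tv+\hat r_i.
\]
For $|v|\le\sqrt2$ the arguments of $\chi$ lie in its domain. Four errors separate $\hat g_i(v)$ from $g_i(z,v)$: replacing $P_i$ by $F_i^2$, rounding $F_i$, replacing squares by $\chi$, and changing $(q_i,r_i)$. In this order they give
\[
|\hat g_i(v)-g_i(z,v)|\le2n\delta+2.2n\delta+\tfrac12n\delta^2+(\sqrt{2n}+1)\delta\le8n\delta\le\eps/2.
\]
Define
\[
K^\circ=\Big\{v:\sum_j\chi([v]_j)\le2,\ \ \hat g_i(v)\le-\eps/2\ \text{ for all }i\Big\}.
\]
Its first constraint holds on $\B$ and implies $|v|\le\sqrt2$. Thus $\U_\eps(z)\subseteq K^\circ\subseteq\U(z)\cap\sqrt2\,\B$. The set $K(\hat z)=\operatorname{conv}(K^\circ\cup\{0\})$ depends only on $\hat z$ and has the required inclusions.

\textbf{A linear description.} Use one copy of $\mathcal C$ for each occurrence of $\chi$, and add the redundant bounds $|[v]_j|\le2$. This describes $K^\circ$ as a projection of a system with $O(mn\nu)$ rows. Multiply all constant terms of that system by a new variable $\theta$, and add $0\le\theta\le1$. For $\theta>0$ the system describes $\theta K^\circ$, and for $\theta=0$ it describes $\{0\}$. Its projection is therefore $K(\hat z)$, also when $K^\circ$ is empty.

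\textbf{Moving the data to the right-hand side.} Only $O(mn^2)$ coefficients depend on $\hat z$, namely the entries of $\hat F_i$, $\hat q_i$ and $\hat r_i$. Each is a multiple $\gamma$ of $\delta$ in $(-2,2)$. It multiplies a variable $\xi$, either $\theta$ or an entry of $v$, with $|\xi|\le2$. Write $\gamma=-2+\sum_{l=-1}^\nu2^{-l}\gamma_l$ with $\gamma_l\in\{0,1\}$. Introduce variables $\xi_l$ subject to
\[
|\xi_l|\le2\gamma_l,\qquad|\xi_l-\xi|\le2(1-\gamma_l).
\]
These four inequalities hold exactly when $\xi_l=\gamma_l\xi$. Replace $\gamma\xi$ by $-2\xi+\sum_l2^{-l}\xi_l$. The resulting matrix $A_0$ is constant and has $O(mn^2\nu)$ rows.

\textbf{Scaling.} For $\phi>0$, scale all variables by $\phi$. For $\phi=0$, the zero vector is feasible, and the rows $0\le\theta\le0$ and $|[v]_j|\le2\theta$ force $v=0$. \qed

\subsection{Proof of Theorem \ref{thm:poly}}\label{app:poly}

\textbf{The weights.} If $\phi_{\hat z}(z)>0$, then $\|\hat z-z\|_\infty<\delta$. As $s$ runs through $[0,1)$, each entry of $\lfloor z/\delta+s\mathbf 1\rfloor$ increases by one at most once. The distinct values of this vector therefore have distinct coordinate sums, which differ by at most $D$. So at most one point of each color has positive weight.

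For the same $s$, the roundings of $z$ and $z'$ differ with probability at most $\|z-z'\|_1/\delta$. Hence
\begin{equation}\label{eq:weights}
\sum_{\hat z}|\phi_{\hat z}(z)-\phi_{\hat z}(z')|\le2\|z-z'\|_1/\delta.
\end{equation}
In particular, the right-hand side of \eqref{eq:blocks} is Lipschitz.

\textbf{Inclusions and size.} Each block contains at most one nonzero term on its right-hand side. By the scaling property,
\[
\U_L(z)=\sum_{\hat z}\phi_{\hat z}(z)K(\hat z).
\]
The weights sum to one and $\U(z)$ is convex, so the inclusions of Proposition~\ref{prop:grid} pass to $\U_L(z)$. There are $D+1=O(mn^2)$ blocks, and $\nu=O(\log(n/\eps))$. For affine constraints, omit the $P_i$ from the data and the quadratic terms from $\hat g_i$. Then $D=m(n+1)$, and each block has $O(mn\nu)$ rows.

\textbf{Lipschitz continuity.} Let $v=\rho_L(z,v_c)$ and $y=v_c-v$. Then $v$ maximizes the linear function $y^T(\cdot)$ over $\U_L(z)$. Thus $v=\sum\phi_{\hat z}(z)v_{\hat z}$, where each $v_{\hat z}$ maximizes it over $K(\hat z)$. Choose such maximizers also for the points of weight zero, and put $\tilde v=\sum\phi_{\hat z}(z')v_{\hat z}$.

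The point $\tilde v$ maximizes $y^T(\cdot)$ over $\U_L(z')$, so $\rho_L(z',\tilde v+y)=\tilde v$. The identity minus a convex projection is nonexpansive. Applying this to the points $v+y$ and $\tilde v+y$, and using \eqref{eq:weights}, gives
\[
|v-\rho_L(z',v_c)|\le|v-\tilde v|\le2\sqrt2\,\|z-z'\|_1/\delta\le100\,n\|z-z'\|_1/\eps.
\]
Finally, the projection is nonexpansive in $v_c$. \qed

\subsection{Proof of Proposition \ref{prop:linear}}\label{app:linear}

Fix $y\in\Sp$. By linear programming duality,
\[
h(\U_L(z),y)=\min_{\lambda\in\mathcal D}\lambda^Tb_L(z),\qquad
\mathcal D=\{\lambda:A_L^T\lambda=(y;0),\ \lambda\ge0\text{ on the inequality rows}\}.
\]
The polyhedron $\mathcal D$ does not depend on $z$.

For a given $z$, let $v$ maximize $y^T(\cdot)$ over $\U_L(z)$, and take $v_c=v+y$. Then $\rho_L(z,v_c)=v$. By hypothesis there is a feasible $(v;w)$ at which the active rows are independent. This point also solves the linear program. By complementary slackness, every dual minimizer is supported on those rows. The dual minimizer is therefore unique, and so it is a vertex of $\mathcal D$.

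For each vertex, the set of $z\in\F$ at which it is optimal is closed in $\F$, because $b_L$ is continuous. These finitely many sets are disjoint and cover $\F$. Since $\F$ is connected, a single vertex $\lambda(y)$ is optimal for all $z$. \qed

\subsection{Proof of Proposition \ref{prop:rank}}\label{app:rank}

Give the sphere its uniform probability measure. For $|t|<1$, let $T_tf(a)$ be the average of $f$ over $\{y\in\Sp:y^Ta=t\}$. We use three standard facts.
\begin{itemize}
\item The operator $T_t$ multiplies spherical harmonics of degree $j$ by $G_j(t)$, where $G_j$ is the Gegenbauer polynomial of degree $j$ normalized by $G_j(1)=1$ \cite[Chapter 2]{AH}.
\item If $\zeta$ is a coordinate of a uniform point of $\mathbb S^{n-2}$, then $G_j(t)=\mathbb E\,(t+\mathrm i\sqrt{1-t^2}\,\zeta)^j$ \cite[Chapter 2]{AH}.
\item $\Pr[|\zeta|>s]\le2\exp(-(n-1)s^2/2)$ for $0\le s<1$ \cite[Lecture 2]{Ball}.
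\end{itemize}
The complex number in the second fact has modulus at most $1$. Its modulus is at most $\frac12$ when $|t|\le\frac14$ and $|\zeta|\le\frac25$. Hence
\begin{equation}\label{eq:geg}
|G_j(t)|\le2^{-j}+3\exp(-0.08\,n)\qquad\text{for }|t|\le\tfrac14.
\end{equation}

Choose an orthonormal basis $(f_l)$ of the span of the functions $H(\cdot,a)$, and write $H(y,a)=\sum_lf_l(y)\tilde f_l(a)$. Then $\sum_l\|\tilde f_l\|_{L^2}^2=\|H\|_{L^2}^2\le1$. The average of $H$ over pairs with $y^Ta=t$ is
\[
\varphi(t)=\sum_l\langle\tilde f_l,T_tf_l\rangle=\sum_{j\ge0}c_jG_j(t),\qquad c_j=\sum_l\langle\tilde f_l^{(j)},f_l^{(j)}\rangle,
\]
where the superscript denotes the harmonic component of degree $j$. Two applications of the Cauchy--Schwarz inequality give
\[
\sum_j|c_j|\le\sum_l\|\tilde f_l\|_{L^2}\le\sqrt N.
\]
By hypothesis, $|\varphi-\kappa|\le\alpha$. By \eqref{eq:geg}, for $d\le n$ the polynomial $\sum_{j\le d}c_jG_j$ differs from $\varphi$ on $[-\frac14,\frac14]$ by at most $4\sqrt N\exp(-0.08\,d)$. \qed

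\subsection{Proof of Theorem \ref{thm:licq}}\label{app:licq}

Each family is connected and has $\U(z)\subseteq\B$. By Proposition~\ref{prop:linear}, the functions $h(\U_L(z),\cdot)$ span a space of dimension at most $n_l$. They are bounded by $1$, are $1$-Lipschitz in $y$, and depend continuously on $z$. Also $n_l\ge n\ge3$, because $A_L^T\lambda=(y;0)$ is solvable for every $y$. Write $t=y^Ta$.

\textbf{Two quadratic constraints.} Take $H(y,a)=h(\U_L(a),y)$. The feasible set is a cylinder with support function
\[
\kappa_1(t)=\tfrac12|t|+\tfrac12\sqrt{1-t^2}.
\]
Since $\U_\eps=\sqrt{1-8\eps}\;\U$, Proposition~\ref{prop:rank} applies with $\alpha=8\eps$.

\textbf{One half-space and an input bound.} Define $H$ in the same way. The support function of $\U$ is $\kappa_2(t)=(1-t_+^2)^{1/2}$. The point $-a/2$ has margin $\frac38$, so $(1-3\eps)\U+3\eps(-a/2)\subseteq\U_\eps$. We may take $\alpha=5\eps$.

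\textbf{Affine constraints.} If $\eps\sqrt n>\frac12$, the bound follows from $n_l\ge3$ for small $c$. Otherwise $\U_\eps$ is the box whose half-widths are reduced by $\eps$. The support functions of the two boxes differ by $\eps\sum_j|o_j^Ty|\le\eps\sqrt n$.

Let $H(y,a)$ be the Haar average of $h(\U_L(z),y)$ over the rotations with $o_1=a$. The functions $H(\cdot,a)$ remain in the same finite-dimensional space. The corresponding average of $h(\U(z),y)$ is
\[
\kappa_3(t)=\tfrac12|t|+\gamma_n\sqrt{1-t^2},\qquad\gamma_n=\frac{n-1}{2\sqrt n}\,\mathbb E|\zeta|\le\frac12,
\]
with $\zeta$ as in Appendix~\ref{app:rank}. We may take $\alpha=\eps\sqrt n$.

\textbf{Polynomial approximation.} By Bernstein's theorem \cite{Bernstein}, a polynomial of degree at most $d\ge1$ approximates $|t|$ on $[-b,b]$ with uniform error at least $c_Bb/d$, where $c_B>0$ is absolute. The Taylor polynomials of $\sqrt{1-t^2}$ have error $O(4^{-d})$ on $[-\frac14,\frac14]$. Thus there are absolute constants $c_0,d_0>0$ with $E_d(\kappa_1),E_d(\kappa_3)\ge c_0/d$ for $d\ge d_0$.

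For $\kappa_2$, let $p$ attain the error $E=E_d(\kappa_2)>0$, and suppose that $s=\sqrt E\le\frac18$. Since $t|t|=2(1-\kappa_2^2)-t^2$, the polynomial $Q=2(1-p^2)-t^2$ is within $6E$ of $t|t|$ on $[-\frac14,\frac14]$. Consider the difference quotient
\[
\frac{Q(t+s)-Q(t-s)}{4s}.
\]
The same quotient of $t|t|$ is the mean of the absolute value over $[t-s,t+s]$, which is within $s$ of $|t|$. So we have a polynomial of degree at most $2d$ within $3E/s+s=4\sqrt E$ of $|t|$ on $[-\frac18,\frac18]$. After decreasing $c_0$, Bernstein's theorem gives $E_d(\kappa_2)\ge c_0/d^2$. This also covers the case $s>\frac18$.

\textbf{Conclusion.} In each case $E_d(\kappa)\ge c_0d^{-k}$ for $d\ge d_0$, with $k=1$ or $k=2$. Take
\[
d=\Big\lfloor\min\big\{n,\ (c_0/(2\alpha))^{1/k}\big\}\Big\rfloor.
\]
If $d\ge d_0$, Proposition~\ref{prop:rank} gives $8\sqrt{n_l}\ge c_0d^{-k}\exp(0.08\,d)$. This proves the stated bounds when $d$ exceeds an absolute constant. For smaller $d$ they follow from $n_l\ge3$ by decreasing $c$. \qed

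\subsection{Proof of Proposition \ref{prop:limits}}\label{app:limits}

We begin with two observations.

First, suppose that $v$ maximizes $y^T(\cdot)$ over $\U_L(q)$, with $|y|=1$ and $|v|\le\frac34$. Then the angle $\vartheta$ between $y$ and $q$ is at most $5\eps$. To see this, write $y=q\cos\vartheta+q^\perp\sin\vartheta$ with a unit vector $q^\perp$ orthogonal to $q$. The point $v-\eps q+q^\perp/5$ lies in $\U_\eps(q)$. Maximality gives $\sin\vartheta\le5\eps\cos\vartheta$.

Second, the point $v_0=\rho_L(q,q)$ satisfies $q^Tv_0\le\frac12$. It also satisfies $|v_0-q|\le\frac12+\eps$, because $(\frac12-\eps)q\in\U_\eps(q)$. Expanding the square gives $|v_0|\le\frac12+\eps$.

\textbf{Auxiliary variables.} The point $v_0$ is on the boundary of $\U_L(q)$, so a nonzero row is active there. By the first observation, that row makes an angle of at most $5\eps$ with $q$. The caps of this angular radius around the normalized rows thus cover $\Sp$. Each has measure at most $(\sin5\eps)^{n-1}\le(5\eps)^{n-1}$.

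\textbf{Lipschitz constant.} Fourier--Motzkin elimination describes all the sets $\U_L(q)$ with one constant matrix. Only finitely many normal cones can therefore occur. Fix $q_0$ on the great circle, let $v_0=\rho_L(q_0,q_0)$, and let $y$ be the unit vector along $q_0-v_0$. There is $\gamma>0$ such that each of these closed cones either contains $y$ or has distance greater than $\gamma$ from $y$.

Suppose that $L\le1/(55\eps)$. Move along the circle through a total angle $11\eps$, in steps $q_0,q_1,\ldots$ with $4L|q_{l+1}-q_l|\le\gamma$. Define $v_{l+1}=\rho_L(q_{l+1},v_l+y/4)$.

We claim that $y$ is normal to $\U_L(q_l)$ at $v_l$ and that $|v_l|\le\frac34$, for every $l$. This holds for $l=0$. If it holds up to $l$, then $v_l+y/4\in\B$ and $\rho_L(q_l,v_l+y/4)=v_l$. Hence $|v_{l+1}-v_l|\le L|q_{l+1}-q_l|$, and summing the steps gives $|v_{l+1}|\le\frac12+\eps+\frac15\le\frac34$. The normal cone at $v_{l+1}$ contains $y+4(v_l-v_{l+1})$, which is within $\gamma$ of $y$. So it contains $y$.

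By the first observation, both ends of the arc are within angle $5\eps$ of $y$. This contradicts its length $11\eps$. \qed

\subsection{Proof of Theorem \ref{thm:soft}}\label{app:soft}

\textbf{Constant matrices.} Replace $\Pi(\xi_{ij},w_{ij})$ by a variable $\pi_{ij}$. Introduce $\omega,\omega'\in\mathcal C$, substituting $\xi_{ij}$ for $\omega_0$ and $\xi_{ij}+\delta$ for $\omega_0'$, and impose
\begin{equation}\label{eq:two}
\pi_{ij}\ge\ell(\omega)+\tfrac14\delta^2w_{ij},\qquad
\pi_{ij}\ge\ell(\omega')-2\delta\xi_{ij}-\delta^2-\tfrac14\delta^2w_{ij}.
\end{equation}
In $\psi$, the term with $l=0$ is quadratic. For $l\ge1$, use $(|s|-l/J)_+^2=\min_{|s'|\le l/J}(s-s')^2$ with a new variable $s'$. The result is a convex QP with $O(mn(\nu+J))$ variables and rows. The data appear only as additive constants in the rows.

\textbf{LICQ.} Suppose that a linear combination of active gradients vanishes. We show in turn that all coefficients are zero.

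The variable $s_i$ occurs in only one row, so the $m$ main rows have coefficient zero. The same then holds for $\tau\ge0$ and for the bounds on the variables $s'$. Among the remaining rows, $(\pi_{ij},w_{ij})$ occurs only in \eqref{eq:two}, where the two gradients with respect to this pair are independent. So these rows also have coefficient zero.

Now use $\xi_{ij}$ as a coordinate in place of $e_{ij}$. Different pairs $(i,j)$ then involve disjoint variables, and the two copies of $\mathcal C$ for one pair share only $\xi_{ij}$. Their contributions must be opposite multiples of the gradient of $\xi_{ij}$. If these were nonzero, Proposition~\ref{prop:square} would make both $\xi_{ij}$ and $\xi_{ij}+\delta$ odd multiples of $\delta$. So both contributions vanish, and independence within each copy finishes the argument.

\textbf{Properties of $\Pi$ and $\psi$.} For $|\xi|\le\frac32$, Proposition~\ref{prop:square} gives
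\begin{equation}\label{eq:Pi}
\Pi(\xi,w)=\max_{k\in\mathbb Z}\big\{\xi^2+\delta^2-(\xi-k\delta)^2+(-1)^k\tfrac14\delta^2w\big\}.
\end{equation}
Each piece is affine in $(\xi,w)$, with slope $2k\delta$ in $\xi$. We have $\Pi(\xi,0)\le\xi^2+\delta^2$. If $|w|\le1$, comparison with the nearest multiple of $\delta$ shows that $\Pi\ge\xi^2$, and that every maximizing $k$ has $(\xi-k\delta)^2\le\frac34\delta^2$. In that case either one piece or two consecutive pieces attain the maximum.

The function $\psi'$ is odd and strictly increasing, and $\psi'(1)\ge1$. Given $s$, let $l=\min\{\lfloor J|s|\rfloor,J-1\}$. Near $s$, the slope of $\psi'$ is at most $4J2^{l-J}$. If $l\ge1$, the term with index $l-1$ gives $|\psi'(s)|\ge2^{l-J}$. If $l=0$, then $2^{l-J}\le1/m$. For all sufficiently small $\Delta s$ we therefore have
\begin{equation}\label{eq:psi}
\psi(s+\Delta s)+\psi(s-\Delta s)-2\psi(s)\le4J\big(|\psi'(s)|+1/m\big)(\Delta s)^2.
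\end{equation}

\textbf{Bounds at a minimizer.} The following holds for all $z\in\mathcal A_0$. Write the main constraints as
\[
\Phi_i\le\eta(s_i+t+\tau),\qquad\Phi_i=\frac1{2\eta}\Big(\sum_j\Pi(\xi_{ij},w_{ij})-|q_i|^2\Big)+r_i+4\eta.
\]
Since $n\delta^2\le\eta^2$,
\begin{equation}\label{eq:upper}
\Phi_i\le g_i(z,v)+5\eta\qquad\text{if }v\in\B,\ e=0,\ w=0.
\end{equation}
Taking $\tau=5$ and all other variables zero gives a feasible point. Its cost is at most $10.5$, since $\Gamma\le2$. The cost is nonnegative, so the QP has a minimizer. There $|v|\le6$, $|e_i|\le5$ and $|\xi_{ij}|<\frac32$.

Let $\Gamma\mu_i/\eta\ge0$ be Lagrange multipliers of the main constraints. Stationarity in $t$, $\tau$, $s_i$ and $w_{ij}$ gives
\begin{equation}\label{eq:kkt}
t=\sum_i\mu_i\le1,\qquad\tau(1-t)=0,\qquad\psi'(s_i)=\mu_i,\qquad|\psi'(w_{ij})|\le\mu_i.
\end{equation}
In particular $0\le s_i\le1$ and $|w_{ij}|\le1$.

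\textbf{Safety and conservatism.} If $t=1$, then $\rho=0\in\U(z)$. If $t<1$, then $\tau=0$ and $\Phi_i\le2\eta$. On the other hand, $\Pi\ge\xi^2$ and $|\xi_i|^2\ge|q_i|^2+2q_i^T(\eta v+\delta e_i)$ give
\[
\Phi_i\ge g_i(z,v)-5\delta/\eta+4\eta\ge g_i(z,v)+3\eta.
\]
So $v\in\U(z)$, and $\rho\in\U(z)$ by convexity.

Suppose that $\U_{\bar\sigma}(z)$ contains a point $\bar v$. Evaluate the Lagrangian at $v=\bar v$ with all other variables zero. By \eqref{eq:upper}, $\Phi_i\le-\frac38\bar\sigma$ there. The optimal value is nonnegative and at most this value of the Lagrangian, so
\[
0\le2-\frac\Gamma\eta\cdot\frac38\,\bar\sigma t=2-6t.
\]
Hence $t\le\frac13$ and $\rho=v$. This applies to every $z\in\mathcal A_\sigma$ if $\sigma\ge\eps$. It also applies to every $z\in\mathcal A_\sigma$ with $\U_\eps(z)\ne\emptyset$.

Finally, by \eqref{eq:upper}, any $\bar v\in\U_\eps(z)$ is feasible with all other variables zero. Comparing costs gives $|\rho-v_c|=|v-v_c|\le|\bar v-v_c|$.

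\textbf{Lipschitz continuity.} Put $X=(v;\sqrt\Gamma\,t)$. Let $\beta$ collect the vectors $q_i$ and the right-hand sides $\beta_i=|q_i|^2/(2\eta)-r_i-4\eta$, now regarded as independent parameters. Let $W(X,\beta)$ be the least cost with $X$ fixed. It is finite, jointly convex, and $1$-strongly convex in $X$. The function $V(\beta)=\min_XW(X,\beta)$ is convex.

Fix $z\in\mathcal A_0$ and a minimizer at $z$. Let $z'\in\mathcal A_0$ be close to $z$, with parameters $\beta+\Delta\beta$ and minimizer $X'$. We have
\begin{gather*}
V(\beta+\Delta\beta)+\tfrac12|X'-X|^2\le W(X,\beta+\Delta\beta),\qquad V(\beta-\Delta\beta)\le W(X,\beta-\Delta\beta),\\
2W(X,\beta)=2V(\beta)\le V(\beta+\Delta\beta)+V(\beta-\Delta\beta).
\end{gather*}
Adding these gives
\begin{equation}\label{eq:second}
\tfrac12|X'-X|^2\le W(X,\beta+\Delta\beta)+W(X,\beta-\Delta\beta)-2W(X,\beta).
\end{equation}

To bound the right side, keep $v,t,\tau,e$ fixed and absorb the perturbation in $w$ and $s$. Then $\Delta\xi_i=\Delta q_i$. For each $(i,j)$, distinguish two cases in \eqref{eq:Pi}.
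\begin{itemize}
\item If only the piece $k$ attains the maximum, set $\Delta w_{ij}=0$ and $\hat\xi_{ij}=k\delta$.
\item If the pieces $k$ and $k+1$ attain it, set $\Delta w_{ij}=(-1)^k4\Delta q_{ij}/\delta$ and $\hat\xi_{ij}=(k+\frac12)\delta$. The two pieces then remain equal.
\end{itemize}
For $z'$ close enough to $z$, the perturbations $\pm(\Delta\xi_{ij},\Delta w_{ij})$ change $\Pi$ by exactly $\pm2\hat\xi_{ij}\Delta q_{ij}$. Moreover $|\hat\xi_{ij}-\xi_{ij}|\le\delta$, so
\[
|\hat\xi_i-q_i|\le6\eta+5\delta+\sqrt n\,\delta\le7\eta.
\]
Feasibility is preserved for both signs if we set
\[
\eta\,\Delta s_i=\frac{\hat\xi_i^T\Delta q_i}{\eta}-\Delta\beta_i
=\frac{(\hat\xi_i-q_i)^T\Delta q_i}{\eta}-\frac{|\Delta q_i|^2}{2\eta}+\Delta r_i.
\]
Write $d=d_\infty(z,z')$. For $d\le2\eta$ we get $|\Delta s_i|\le8d/\eta$, and also $\sum_j(\Delta w_{ij})^2\le16d^2/\delta^2$. Inserting these two feasible points in \eqref{eq:second}, and using \eqref{eq:psi} and \eqref{eq:kkt}, yields
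\[
\tfrac12|X'-X|^2\le4J\Gamma\sum_i\Big(\mu_i+\frac1m\Big)\frac{(64+2)\,d^2}{\eta^2}\le\frac{528\,J\Gamma\,d^2}{\eta^2}.
\]
Hence $|X'-X|\le374\sqrt{J/(\eps\bar\sigma)}\;d$ for all $z'$ sufficiently close to $z$. This holds at every point of the convex set $\mathcal A_0$. Following line segments, it holds for all $z,z'\in\mathcal A_0$.

For fixed $z$, the point $X$ is the proximal point of $(v_c;0)$ for a convex function, so it is $1$-Lipschitz in $v_c$. If $\sigma\ge\eps$, then $\rho=v$ on $\mathcal A_\sigma$. If $\sigma<\eps$, then $\Gamma=2$ and $|v|\le6$, so $|\Delta\rho|\le(1+6\sqrt2)|\Delta X|\le10|\Delta X|$. The stated bound follows in both cases.

\textbf{Nearly optimal size.} Choose unit vectors $a_1,\ldots,a_m$ with pairwise inner products at most $\frac12$. The tuples $\Delta=(\Delta_i)$ with $\Delta_i\perp a_i$ and $\max_i|\Delta_i|=\frac1{20}$ form the sphere of a norm on a space of dimension $m(n-1)$. Associate with $\Delta$ the data $z(\Delta)\in\mathcal A_{1/2}$ given by
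\[
q_i=\sqrt{1-|\Delta_i|^2}\;a_i+\Delta_i,\qquad r_i=-\tfrac12.
\]
If $n_l<m(n-1)$, the Borsuk--Ulam theorem provides a tuple $\Delta$ for which $z(\Delta)$ and $z(-\Delta)$ have the same vector in $\R^{n_l}$. They then have the same controller.

Pick $i$ with $|\Delta_i|=\frac1{20}$, and let
\[
v_c=\frac{a_i}{2\sqrt{1-|\Delta_i|^2}}-2\Delta_i\in\B.
\]
For $z(\Delta)$ we have $q_i^Tv_c=\frac12-\frac1{200}$, and $q_j^Tv_c<0.38$ for $j\ne i$. So $v_c\in\U_\eps(z(\Delta))$, and the controller returns $v_c$. For $z(-\Delta)$ we have $q_i^Tv_c=\frac12+\frac1{200}$, so this output is unsafe. This contradiction completes the proof. \qed

\end{document}
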